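# Sharp Convergence Exponents for the Primal Affine-Scaling Algorithm on Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Carlos proved that affine scaling with exact line search solves primal non-degenerate, linearly constrained convex programs with bounded level sets. Their theorem gives no rate. We assume in addition that the gradient is locally Lipschitz and that each search covers at most a fixed fraction of the distance to the boundary. We prove that the error after $k$ iterations is $O(k^{-2/9+\eta})$ for every $\eta>0$, and $O(k^{-1/3+\eta})$ if the steps are bounded in Dikin's metric. Neither exponent can be improved in a worst-case bound valid in all dimensions.

Keywords: Interior point methods, convex programming, affine scaling, exact line search, worst-case complexity.

## 1 Introduction

The subject of this paper is the speed of the first-order affine-scaling method for minimizing a smooth convex function under linear constraints.

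The method goes back to Dikin [5]. For linear programs, Tsuchiya and Muramatsu [12] proved convergence without non-degeneracy hypotheses for steps of up to $2/3$ of the way to the boundary. Mascarenhas [7] found a degenerate problem on which longer steps fail.

Gonzaga and Carlos [6] treated convex, continuously differentiable objectives. They proved that, with exact line search and under primal non-degeneracy, all accumulation points are optimal. Tseng, Bomze and Schachinger [11] and Bomze, Mertikopoulos, Schachinger and Staudigl [3] studied more general scalings and Armijo searches. Both papers obtain sublinear rates for quadratic objectives. Qian, Liao and Sun [9] obtained global convergence from a modified step rule, and Monteiro and Wang [8] analyzed a second-order variant. We know of no rate for the algorithm of [6] on general smooth convex functions.

Two related methods have known rates. Without sign constraints the algorithm is steepest descent, whose error is $O(1/k)$. For mirror descent with a logarithmic barrier, De Marchi, Malitsky and Taylor [4] show that the rate $O(\log k/k)$ is tight.

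We determine the exponents for affine scaling. We keep the hypotheses of [6] and add two: the gradient is locally Lipschitz, and the search interval covers at most a fixed fraction of the distance to the boundary. Both standard intervals described in [6] satisfy the second condition. The results are:

| Search interval | Worst-case error | Iterations for accuracy $\epsilon$ |
|---|---|---|
| fixed radius in Dikin's metric | $k^{-1/3}$ | $\epsilon^{-3}$ |
| fixed fraction of the maximum step | $k^{-2/9}$ | $\epsilon^{-9/2}$ |

Each entry is both an upper and a lower bound, up to an arbitrarily small change $\eta$ in the exponent. In the lower bounds the function depends on $k$, some variables are free, and the dimension depends only on $\eta$. Thus the worst case is polynomial in $1/\epsilon$ with a degree independent of the dimension, and the longer search interval makes it strictly worse.

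The upper bound uses a potential taken from the Bregman distance of the logarithmic barrier, as in [1, 4]. It also quantifies an observation of [6]: near a point where the method stalls, the multiplier estimates hardly change, and a negative estimate makes its variable grow. For the lower bounds we prescribe the iterates and then interpolate. Bolte and Pauwels [2] used this strategy for other counterexamples, and the interpolation theorem is that of Taylor, Hendrickx and Glineur [10]. Zigzagging toward a wrong vertex is also the mechanism in [7].

Section 2 states the algorithm and estimates a single step. Section 3 proves the upper bounds (Theorem 3.5), and Section 4 proves the lower bounds (Theorem 4.4).

**Remark on notation:** Norms are Euclidean, $e$ is a vector of ones, and $t^+=\max\{t,0\}$. Vectors in a sequence carry super-indices and scalars carry sub-indices.

## 2 The algorithm

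Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $A$ have full row rank, and let $Q\subset\{1,\dots,n\}$. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\ \ x_Q\ge0. \tag{1}$$

Let $D_x$ be the diagonal matrix with entries $x_i$ for $i\in Q$ and $1$ for $i\notin Q$.

**Hypotheses.**

(i) A feasible $x^0$ with $x^0_Q>0$ is given.

(ii) The set $S$ of feasible points with $f(x)\le f(x^0)$ is bounded.

(iii) Each $x\in S$ is primal non-degenerate, that is, $AD_x$ has full row rank.

(iv) $\nabla f$ is Lipschitz on bounded sets.

The first three are those of [6]. Fix an optimal solution $x^*$, with value $f^*$. Let $\varrho\ge1$ bound $\|x\|$ on $S$, and let $L>0$ be a Lipschitz constant of $\nabla f$ on the ball $\|x\|\le3\varrho$. For $x,y\in S$ we have the standard inequality

$$f(y)-f(x)-\nabla f(x)^T(y-x)\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{2}$$

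It follows by comparing the linear lower bound from $x$ with the quadratic upper bound from $y$ at the point $y-(\nabla f(y)-\nabla f(x))/L$, which lies in that ball.

**Multiplier estimates.** For $x\in S$ put

$$W_x=A^T(AD_x^2A^T)^{-1}A,\qquad z(x)=(I-W_xD_x^2)\nabla f(x).$$

These maps are continuous, hence bounded on $S$. Moreover $AD_x^2z(x)=0$, and $z(x)^Th=\nabla f(x)^Th$ whenever $Ah=0$.

**Algorithm 2.1** *Given $0<\theta\le\nu<1$, repeat for $k=0,1,\dots$*

Multipliers: $D_k=D_{x^k}$, $z^k=z(x^k)$, $g_k=\|D_kz^k\|$.

Direction: $d^k=-D_k^2z^k/g_k$.

Maximum step: $\lambda_{\max}=\sup\{\lambda\mid x_Q^k+\lambda d_Q^k\ge0\}\in[1,\infty]$.

Search: choose any $\bar\lambda\in[\theta,\nu\lambda_{\max}]$, and let $\lambda_k$ minimize $f(x^k+\lambda d^k)$ over $0\le\lambda\le\bar\lambda$.

Update: $x^{k+1}=x^k+\lambda_kd^k$.

If $g_k=0$, then $x^k$ is optimal and we keep the sequence constant from there on. The two standard rules are $\bar\lambda=\theta$ and $\bar\lambda=\nu\lambda_{\max}$.

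Write $f_k=f(x^k)$, $\delta_k=f_k-f_{k+1}$ and $t_k=\lambda_k/g_k$. Then

$$x^{k+1}=x^k-t_kD_k^2z^k,\qquad \nabla f(x^k)^Td^k=-g_k,\qquad x_Q^{k+1}\ge(1-\nu)x_Q^k. \tag{3}$$

We treat two cases together. In the *bounded case*, $\lambda_k\le\Lambda$ for all $k$ and a given $\Lambda$, and we set $\alpha=3$. In the *general case* we set $\alpha=9/2$.

**Constants.** In Sections 2 and 3, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A,L,\varrho,\theta,\nu$, the parameter $\eta$ of Section 3, upper bounds on $S$ for $\|\nabla f\|$ and $\|W_x\|$, a positive lower bound for $x_Q^0$, and $\Lambda$ in the bounded case.

For $x,y\in S$ define $E(x,y)=\sum_i|z_i(x)|\,|y_i-x_i|$.

**Lemma 2.2** *For $x,y\in S$,*

$$\|z(y)-z(x)\|\le C\|\nabla f(y)-\nabla f(x)\|+CE(x,y). \tag{4}$$

*If $f(y)\le f(x)$, then $f(x)-f(y)\le E(x,y)$ and $\|z(y)-z(x)\|^2\le CE(x,y)$.*

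**Proof:** Since $(I-W_yD_y^2)A^T=0$ and $W_yD_x^2z(x)=0$,

$$z(y)-z(x)=(I-W_yD_y^2)(\nabla f(y)-\nabla f(x))-W_y(D_y^2-D_x^2)z(x).$$

This gives (4). By (2),

$$f(x)-f(y)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le z(x)^T(x-y)\le E(x,y).$$

The other two assertions follow from this, (4) and $E(x,y)\le C$. ∎

**Lemma 2.3** *At each iteration,*

$$\delta_k\ge c\max\{1,\lambda_k\}^2g_k^2,\qquad\|z^{k+1}-z^k\|^2\le C\delta_k.$$

**Proof:** Let $\lambda=\max\{\theta,\lambda_k\}\le\bar\lambda$. Then $\|\lambda d^k\|\le2\varrho$, and so $\lambda g_k\le C$. For $s\in[0,1]$, comparison with the step $s\lambda$ gives $\delta_k\ge s\lambda g_k-2L\varrho^2s^2$. Taking $s=c\lambda g_k$ proves the first inequality.

The exact search gives $\nabla f(x^{k+1})^T(x^k-x^{k+1})\ge0$. Hence (2) yields $\|\nabla f(x^{k+1})-\nabla f(x^k)\|^2\le2L\delta_k$. Also $E(x^k,x^{k+1})=\lambda_kg_k\le C\sqrt{\delta_k}$. Now apply (4). ∎

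## 3 Convergence rate of the algorithm

Progress can be slow when a variable is tiny although its optimal value is positive. We measure this by

$$\Phi_k=1+\sum_{i\in Q}x_i^*/x_i^k .$$

Most of this section is devoted to bounding $\Phi_k$.

Fix $\eta\in(0,1/10)$. Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small constant of the kind described above, and put

$$R=\epsilon^{-\eta},\qquad\ell=\log(1/\epsilon).$$

Any fixed power of $\ell$ is negligible against any fixed positive power of $R$. Through Lemma 3.4 we fix an index $K$ such that

$$f_k-f^*\ge\epsilon\quad\text{and}\quad\Phi_k\le\epsilon^{-4}\qquad\text{for all }k\le K, \tag{5}$$

and we consider only indices in $\{0,\dots,K\}$.

For $i\in Q$ let $y_i^k=x_i^*z_i^k$ and $\pi_i^k=x_i^k/x_i^{k+1}\le1/(1-\nu)$. By convexity,

$$\epsilon\le(z^k)^T(x^k-x^*)\le Cg_k-\sum_{i\in Q}y_i^k. \tag{6}$$

Since $|y_i^k|\le g_kx_i^*/x_i^k$, it follows that

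$$g_k\ge c\epsilon/\Phi_k\ge\epsilon^6. \tag{7}$$

By (3), $\Phi_{k+1}\le\Phi_k/(1-\nu)$. As $\pi_i^k-1$ has the sign of $z_i^k$, (3) also gives

$$\Phi_{k+1}-\Phi_k=t_k\sum_{i\in Q}y_i^k\pi_i^k=t_k\sum_{i\in Q}y_i^k+t_k\sum_{i\in Q}|y_i^k|\,|\pi_i^k-1|. \tag{8}$$

**Cells.** For $\beta\in\{2,R\}$, partition the indices $k$ into *$\beta$-cells* according to the integer vector

$$\big(\lfloor\log_\beta\max\{x_i^k,\epsilon^6\}\rfloor\big)_{i\in Q}.$$

A cell need not consist of consecutive indices. There are at most $C\ell^n$ cells for $\beta=2$, and at most $C$ for $\beta=R$.

If $k\le l$ lie in one $\beta$-cell, then $|x_i^l-x_i^k|\le\beta\max\{x_i^k,\epsilon^6\}$ for $i\in Q$. By (7), $E(x^k,x^l)\le C\beta g_k$, and Lemma 2.2 gives

$$f_k-f_l\le C\beta g_k,\qquad\|z^k-z^l\|^2\le C\beta g_k. \tag{9}$$

The first lemma shows that the multiplier estimates cannot change without a decrease in the objective.

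**Lemma 3.1** *For $k<l$, $\ \|z^k-z^l\|\le C\ell^n(f_k-f_l)^{1/3}$.*

**Proof:** Put $\delta=f_k-f_l$. We pass from $k$ to $l$ by moves of two kinds.

At an index $j$ with $g_j>\delta^{2/3}$, move to $j+1$. By Lemma 2.3, $z$ changes by at most $C\sqrt{\delta_j}\le C\delta_j/g_j\le C\delta_j\delta^{-2/3}$. These changes add up to at most $C\delta^{1/3}$.

At an index $j$ with $g_j\le\delta^{2/3}$, move to the last index $j'\le l$ of its $2$-cell, and then to $j'+1$ if $j'<l$. By (9) and Lemma 2.3, $z$ changes by at most $C\delta^{1/3}+C\delta^{1/2}\le C\delta^{1/3}$. This happens at most once for each $2$-cell. ∎

**Stalled indices.** Let $\zeta_k$ be the largest of $\epsilon$ and the numbers $|y_i^k|$. Call $k$ *stalled* if $g_k\le\zeta_k^3/R^2$. Call $k$ *ordinary* if it is neither stalled nor the last index of its $R$-cell.

**Lemma 3.2** *If $k$ is stalled and $l$ is the last index of its $R$-cell, then $\Phi_l\le\ell^C\Phi_k$.*

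**Proof:** Put $\zeta=\zeta_k$. By (6), $\sum_iy_i^k\le-\epsilon+\zeta/4$. Hence $y_i^k\le-\zeta/(2n)$ for some $i$. Otherwise the sum would be at least $-\zeta/2$ when $\zeta=\epsilon$, and at least $\zeta/2$ when $\zeta>\epsilon$. Fix this $i$, and note that $x_i^*\ge c\epsilon$ because $z$ is bounded.

By (9), $f_k-f_l\le C\zeta^3/R$. For $k\le j\le l$, Lemma 3.1 then gives $\|z^j-z^k\|\le C\ell^nR^{-1/3}\zeta$. Therefore

$$y_i^j\le-\zeta/(4n),\qquad\|y^j\|_\infty\le2\zeta.$$

Set $v_j=x_i^*/(x_i^j\Phi_k)$ and $U_j=t_jx_i^j|z_i^j|$. Then $v_{j+1}=v_j/(1+U_j)$ and $c\epsilon^5\le v_j\le1$. Also $t_j\zeta\le4nU_jv_j\Phi_k$. By (8), the numbers $\Psi_j=\max\{\Phi_j,\Phi_k\}$ satisfy

$$\Psi_{j+1}\le\big(1+C\min\{1,U_jv_j\}\big)\Psi_j,\qquad k\le j<l.$$

If $U_j\ge v_j^{-1/2}$, then $v_{j+1}\le\min\{v_j/2,v_j^{3/2}\}$. This can occur at most $C\log\ell$ times. For the other indices,

$$U_jv_j=(1+U_j)(v_j-v_{j+1})\le\frac{2(v_j-v_{j+1})}{\sqrt{v_j}}\le4\big(\sqrt{v_j}-\sqrt{v_{j+1}}\big),$$

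and these terms add up to at most $4$. The product of all the factors is thus at most $\ell^C$. ∎

**Lemma 3.3** *The sum of $(\Phi_{k+1}-\Phi_k)^+$ over the ordinary indices is at most $C\ell^3R^{7/2}\epsilon^{1-\alpha}$.*

**Proof:** Call a pair $(k,i)$ *significant* if $k$ is ordinary and $|y_i^k|\ge(1-\nu)\epsilon/(2n)$. For ordinary $k$, (6) and (8) give

$$(\Phi_{k+1}-\Phi_k)^+\le t_k(Cg_k-\epsilon/2)^++\sum_{i:\,(k,i)\text{ significant}}t_k|y_i^k|\,|\pi_i^k-1|. \tag{10}$$

The first term vanishes unless $g_k\ge c\epsilon$. In that event it is at most $C\lambda_k\le C\delta_k/\epsilon^2$ by Lemma 2.3. These terms add up to at most $C\epsilon^{-2}$.

Classify the significant pairs by $i$, by the $R$-cell of $k$, and by the powers of two $\gamma,\zeta$ such that

$$\gamma\le g_k<2\gamma,\qquad\zeta\le|y_i^k|<2\zeta.$$

There are at most $C\ell^2$ classes. Fix a nonempty one, and let $J$ be its set of indices $k$. Then $\zeta\ge c\epsilon$ and $x_i^*\ge c\epsilon$. Since these indices are not stalled,

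$$\gamma\ge\zeta^3/(2R^2). \tag{11}$$

Apply (9) to the first index of $J$ and the last index of the cell, which does not belong to $J$. It shows that the values $f_k$, $k\in J$, lie in an interval of length $CR\gamma$, and that $\sum_{k\in J}\delta_k\le CR\gamma$. By Lemma 2.3,

$$\sum_{k\in J}\lambda_k^2\le CR/\gamma. \tag{12}$$

Cut that interval into pieces of length at most $\zeta^3/R$. This divides $J$ into $m$ nonempty groups, and (11) gives $m\le CR^2\gamma/\zeta^3$.

Between the first and last indices of a group, $y_i^j$ varies by at most $C\ell^nR^{-1/3}\zeta<\zeta$, by Lemma 3.1. Hence all steps in that range move $x_i$ in the same direction. By (5), $c\epsilon^5\le x_i^j\le C$ for all $j\le K$. Since $|\pi_i^j-1|\le C|\log\pi_i^j|$, the sum of $|\pi_i^k-1|$ over a group is at most $C\ell$.

Let $\Lambda_1,\dots,\Lambda_m$ be the largest values of $\lambda_k$ in the respective groups. The class contributes to (10) at most

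$$C\ell\,\frac\zeta\gamma\,(\Lambda_1+\dots+\Lambda_m).$$

In the bounded case this is at most $C\ell\zeta m/\gamma\le C\ell R^2\zeta^{-2}$. In the general case, the Cauchy–Schwarz inequality, (12) and (11) bound it by

$$C\ell\,\frac\zeta\gamma\sqrt{\frac{mR}\gamma}\le\frac{C\ell R^{3/2}}{\gamma\sqrt\zeta}\le C\ell R^{7/2}\zeta^{-7/2}.$$

Use $\zeta\ge c\epsilon$ and add over the classes. ∎

**Lemma 3.4** *Under (5), $\ \Phi_K\le R^4\epsilon^{1-\alpha}$.*

**Proof:** Pass from $0$ to $K$ as follows. From the last index of an $R$-cell, move to the next index. From any other stalled index, move to the last index of its $R$-cell. From an ordinary index, move to the next index.

Each $R$-cell gives at most one move of each of the first two kinds, and each such move multiplies $\Phi$ by at most $\ell^C$. There are at most $C$ such cells, so Lemma 3.3 gives

$$\Phi_K\le\ell^C\big(\Phi_0+C\ell^3R^{7/2}\epsilon^{1-\alpha}\big)\le R^4\epsilon^{1-\alpha}.$$

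∎

**Theorem 3.5** *Assume (i)–(iv). For every $\eta>0$ and all $k\ge1$, Algorithm 2.1 satisfies*

$$f(x^k)-f^*\le Ck^{-2/9+\eta}.$$

*In the bounded case, and in particular for the rule $\bar\lambda=\theta$,*

$$f(x^k)-f^*\le Ck^{-1/3+\eta}.$$

*In both cases $\|z^k-z^*\|^2\le C(f(x^k)-f^*)$, where $z^*$ is the optimal multiplier.*

**Proof:** We may take $\eta<1/10$. Suppose that $f_K-f^*\ge\epsilon$, where $\epsilon\le\epsilon_0$. We have $\Phi_0\le\epsilon^{-4}$. If (5) holds up to an index $k<K$, then Lemma 3.4, applied with $k$ in place of $K$, gives

$$\Phi_{k+1}\le R^4\epsilon^{1-\alpha}/(1-\nu)\le\epsilon^{-4}.$$

By induction, (5) holds up to $K$, and $\Phi_k\le R^4\epsilon^{1-\alpha}$ for all $k\le K$. By (7), $g_k\ge c\epsilon^\alpha/R^4$ for these $k$.

Consider the indices of one $R$-cell with $\gamma\le g_k<2\gamma$. By (9), $f$ decreases by at most $CR\gamma$ from the first of them to the last. Each of them has $\delta_k\ge c\gamma^2$, so there are at most $CR/\gamma$ of them. Summing over the cells and over the powers of two $\gamma\ge c\epsilon^\alpha/R^4$ gives

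$$K\le CR^5\epsilon^{-\alpha}=C\epsilon^{-\alpha-5\eta}.$$

Taking $\epsilon=\min\{\epsilon_0,f_K-f^*\}$ proves both rates.

Finally, the optimality conditions read $\nabla f(x^*)=A^Tw+z^*$, $z_Q^*\ge0$ and $D_{x^*}z^*=0$. They imply $z(x^*)=z^*$ and $E(x^*,x^k)=(z^*)^T(x^k-x^*)$. By (2),

$$E(x^*,x^k)+\frac1{2L}\|\nabla f(x^k)-\nabla f(x^*)\|^2\le f_k-f^*,$$

and (4) gives the last assertion. ∎

## 4 Sharpness of the exponents

We now construct slow examples for $\alpha=3$ and $\alpha=9/2$. Two pairs of variables zigzag toward zero until they have size $\epsilon^{\alpha-1}$. One pair then returns. A variable of the other pair is left with derivative $-\epsilon$, and needs about $\epsilon^{-\alpha}$ iterations to double. The remaining variables make this path compatible with convexity and exact line search.

The auxiliary symbols of Section 3 are now free for reuse. Fix a small $\eta_0\in(0,1/100)$ and put $\mu=\epsilon^{\eta_0}$. All statements are for $\epsilon$ below a threshold depending on $\eta_0$ and $\theta$. Constants in $O(\cdot)$ are absolute. We write $X\preceq Y$, or $Y\succeq X$, if $X\le\mu^{-c}Y$ for an absolute constant $c$, independent of $\eta_0$.

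**The constrained variables.** We define positive vectors $\xi^0=e,\xi^1,\dots,\xi^K\in\mathbb R^{12}$, numbers $t_k>0$, and intended gradients $\phi^k$, related by

$$\xi_i^{k+1}=\xi_i^k-t_k(\xi_i^k)^2\phi_i^k. \tag{13}$$

The vector $\xi$ consists of two pairs $p,p'$ and four further pairs, called *guards*. Split $\phi=(w,v)$ accordingly, with $w\in\mathbb R^4$. For $p,p'$ we prescribe $w$, and (13) gives the positions. For the guards we prescribe the positions, and (13) gives $v$.

Write $p=r(1+\sigma,1-\sigma)$, and write a guard as $[\rho,s]=\rho(\exp s,\exp(-s))$. Let $\omega^\pm=\pm(1,-1)-3\mu(1,1)$.

The path has two stages, each divided into rounds. The rounds carry alternating signs, starting with $+$. The *mode* of a round is the vector $\epsilon(\omega^\pm,\omega^\pm)$ in the first stage and $\epsilon(\omega^\pm,0)$ in the second. Each of the four modes has its own guard, which moves only in rounds of that mode.

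At the start of round $j=1,2,\dots$ put

$$T=\min\{\epsilon^{-3},1/(\epsilon r)\},\qquad M=\lceil\epsilon^2T\rceil.$$

Let $N$ be the largest odd integer not exceeding $\mu^{-3}$. The round has five parts. In parts 2–5, $w$ equals the mode.

1. *Turn.* Take $M$ steps with $t=\mu^4T/M$. The $i$-th uses $w=w^{\rm old}+(i/M)(w^{\rm new}-w^{\rm old})$, where $w^{\rm old},w^{\rm new}$ are the previous and present modes (equal in round 1). In the last step the guard moves from its position $[1,s]$ to $[1,\mu]$.
2. *Descent.* Take $N$ steps with $t=\mu^7T^{1/2}/\rho$, where $[\rho,s]$ is the current position of the guard. Each multiplies $\rho$ by $T^{-1/(2N)}$. Each reverses the sign of $s$, except the last, which takes $s$ from $\mu$ to $-j\mu^5$.
3. *Pause.* Take one step with $t=\mu^4T/M$, leaving the guard at $[T^{-1/2},-j\mu^5]$.
4. *Main step.* Choose $t$ so that $\sigma$ becomes $\mp2\mu$ in the first stage and $\mp\mu$ in the second. Multiply the guard by $1+t/T$.
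5. *Ascent.* Take $N$ steps with $t=\mu^7T^{1/2}/\rho$. They multiply the guard by equal factors and end at $\rho=1$.

The first stage ends with the first round that leaves $r\le\epsilon^{\alpha-1}$. The second ends, at index $K$, with its first round that leaves $r\ge1$.

**The effect of a round.** A step with gradient $\epsilon\omega^+$ and $t=\tau/(\epsilon r)$ takes $(r,\sigma)$ to $(\tilde r,\tilde\sigma)$, where

$$\tilde r/r=1-\tau\big(2\sigma-3\mu(1+\sigma^2)\big),\qquad\tilde\sigma\tilde r/r=\sigma-\tau(1+\sigma^2-6\mu\sigma).$$

For $\sigma,\tilde\sigma=O(\mu)$ this gives

$$\tau=(\sigma-\tilde\sigma)(1+O(\mu^2)),\qquad\tilde r/r=1-(\sigma-\tilde\sigma)(2\sigma-3\mu)+O(\mu^3).$$

The case of $\omega^-$ is symmetric. The other steps of a round have $\sum t\le4\mu^4T$, so together they change the coordinates of $p$ by relative amounts $O(\mu^4)$.

By induction, every round multiplies $r$ by $1+O(\mu^2)$. Except in the first round of a stage, the factor is $1-4\mu^2+O(\mu^3)$ in the first stage and $1+2\mu^2+O(\mu^3)$ in the second. Hence there are at most $\mu^{-3}$ rounds, $K\le\epsilon^{-2}$, and

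$$\epsilon^{\alpha-1}/2\le r_k\le2,\qquad|\sigma_k|\le5\mu/2,\qquad r_i\le2\max\{r_k,r_l\}\ \text{ for }k\le i\le l. \tag{14}$$

The pair $p'$ equals $p$ in the first stage. It changes by relative amounts $O(\mu^4)$ in the next turn and is constant afterwards. Its final coordinates are at most $2\epsilon^{\alpha-1}$.

With $r$ taken at the start of the round, the main step has $\mu\le\epsilon rt\le5\mu$. Thus $\mu\le t/T\le10\mu T^{1/2}$ always, and $t/T\le10\mu$ if $\alpha=3$ or $T<\epsilon^{-3}$. In particular the ascent starts from $\rho\le T^{-1/2}+10\mu$, and its factors are at least $1+\mu^3$.

All coordinates stay in $(0,3]$. Every relative change in a step is $O(\mu)$, with one exception: the increase of the guard in a main step when $\alpha=9/2$.

In the turn and the pause, $\|v^k\|+1/t_k\preceq M/T$. In the other parts, $\|v^k\|+1/t_k\preceq T^{-1/2}$. Since $\epsilon^2/M\le1/T$ and $M^3\le8T$, we obtain, with $w^{-1}=w^0$,

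$$\sum_{k\text{ in a round}}\big(\|w^k-w^{k-1}\|^2+\|v^k\|^2+t_k^{-2}\big)\preceq1/T\le\epsilon^3+\epsilon r. \tag{15}$$

Put $w^K=0$. For $k<K$ and $l\le K$ define

$$B(k,l)=(\phi^k)^T(\xi^k-\xi^l),\qquad G(k,l)=\epsilon^3+\epsilon r_k+\epsilon r_l+\|w^k-w^l\|^2.$$

**Lemma 4.1** *For $1\le k<K$, $\ t_kB(k,k-1)=O(\mu)$. For $0\le k<K$ and $l\notin\{k-1,k\}$,*

$$B(k,l)+\sqrt\mu/t_k\succeq G(k,l).$$

**Proof:** By (13),

$$t_kB(k,k-1)=\sum_i(1-\xi_i^{k+1}/\xi_i^k)(1-\xi_i^{k-1}/\xi_i^k).$$

The second factors are at most $1$ in absolute value. The first factors are $O(\mu)$, except for the guard in a main step. There the second factor is zero because of the pause. This proves the first assertion.

Split $B=B_w+B_v$ according to $\phi=(w,v)$. By (14), every convex combination $\omega$ of $\omega^+$ and $\omega^-$ satisfies $-\omega^Tp^l\ge2r_l(3\mu-|\sigma_l|)\ge\mu r_l$. Likewise $-\omega^Tp'^{\,l}\ge0$. Hence

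$$B_w\ge-O(\mu)/t_k+\mu\epsilon r_l.$$

Also $1/t_k\ge\epsilon r_k$ at every step.

Let $[\rho_l,s_l]$ be the position at index $l$ of the guard that belongs to the round of $k$. If $w^l\ne w^k$ and $k$ is not in a turn, then $\rho_l=1$. Since $\|w^k-w^l\|=O(\epsilon)$, it suffices to prove the following for $V=B_v+\sqrt\mu/(2t_k)$: always $V\succeq\epsilon^3$, and $V\succeq\epsilon^2$ if $\rho_l=1$ or $k$ is in a turn.

(a) *Turn or pause.* Here $B_v\ge-O(\mu)/t_k$ and $1/t_k\ge\epsilon^2$, so $V\succeq\epsilon^2$.

(b) *Descent or ascent.* If the guard moves from $[\rho,s]$ to $[\vartheta\rho,s']$, then (13) gives

$$t_kB_v=O(\mu)+\frac{2\rho_l}\rho\big(\vartheta\cosh(2s-s'-s_l)-\cosh(s-s_l)\big).$$

In an ascent, $s'=s$ and $\vartheta\ge1+\mu^3$, so the bracket is at least $\mu^3$.

In a descent, $|s|=\mu\ge|s_l|$, so $(s-s_l)(s-s')\ge0$. Also $|s-s'|\ge\mu$ and $\vartheta=1-o(\mu^2)$. The bracket is therefore at least $\cosh(s-s_l)(\vartheta\cosh\mu-1)\ge\mu^3$.

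In both cases $B_v\ge-O(\mu)/t_k+T^{-1/2}\rho_l$. The claims follow from $T^{-1/2}\ge\epsilon^2$ and $1/t_k\ge\epsilon^3$.

(c) *Main step.* Here $\rho_k=T^{-1/2}$ and

$$B_v=\frac2T\Big(\frac{\rho_l}{\rho_k}\cosh(s_l-s_k)-1\Big).$$

If $\rho_l=1$, then $B_v\ge T^{-1/2}\ge\epsilon^2$. It remains to show $V\succeq\epsilon^3$ for the other $l$.

If $T<\epsilon^{-3}$, then $t_k\le10\mu T$. Hence $B_v\ge-20\mu/t_k$ and $1/t_k\ge\epsilon^3$, which suffices.

If $T=\epsilon^{-3}$, then $\rho_k$ is the smallest value that $\rho$ ever takes. By the choice of the values $-j\mu^5$, each $l\notin\{k-1,k\}$ has either $|s_l-s_k|\ge\mu^5$ or $\rho_l\ge(1+\mu)\rho_k$. Thus $B_v\ge\mu^{10}\epsilon^3$. ∎

**The free variables.** These supply the term $\sqrt\mu/t_k$ and make each line search exact.

**Lemma 4.2** *In a dimension depending only on $\eta_0$, there are vectors $y^0,\dots,y^K$ of norm at most $\theta/3$ such that, for $0\le k<K$ and $0\le l\le K$,*

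$$(y^k-y^{k+1})^T(y^k-y^l)\ \begin{cases}=-t_kB(k,k-1)&\text{if }l=k-1,\\ \ge\sqrt\mu&\text{if }l\notin\{k-1,k\}.\end{cases}$$

**Proof:** Let $d=\lceil10/\eta_0\rceil$, $m=\lceil(K+2)^{1/d}\rceil$ and $H=2m\sqrt d$. List the points of $\{0,\dots,m-1\}^d$ as $\pi^0,\pi^1,\dots$, with consecutive points at distance one. The unit vectors

$$o^j=\big(\pi^j/H,\ \sqrt{1-\|\pi^j\|^2/H^2}\big)$$

satisfy

$$(o^i)^To^j\ge\tfrac12,\qquad\|o^i-o^j\|^2\ge H^{-2}\ \ (i\ne j),\qquad\|o^j-o^{j+1}\|^2\le\tfrac43H^{-2}.$$

Put $a^j=(-1)^jo^j$. If $i-j$ is odd, then $(a^j-a^{j+1})^T(a^j-a^i)\ge2$. If $i-j$ is even and nonzero, this product equals

$$\tfrac12\big(\|o^j-o^i\|^2+\|o^{j+1}-o^i\|^2-\|o^j-o^{j+1}\|^2\big)\ge\frac1{3H^2}.$$

Consider the vectors $\frac\theta6(a^{\lceil k/2\rceil},a^{\lfloor k/2\rfloor})$. Step $k$ changes one of the two blocks, and that block has its old value exactly at the indices $k-1$ and $k$. For these vectors, the product in the lemma is therefore zero when $l=k-1$. When $l\notin\{k-1,k\}$ it is at least $\theta^2/(108H^2)$. This exceeds $2\sqrt\mu$, because $K^{2/d}\le\mu^{-2/5}$.

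Let $\beta_k=t_kB(k,k-1)$, with $\beta_0=\beta_K=0$, and let $\beta=\max_k|\beta_k|=O(\mu)$. Append the two blocks

$$\sqrt{2\beta}\,\big(\cos(k\pi/3),\sin(k\pi/3)\big),\qquad\sqrt{\beta-\beta_k}\;I_{k\bmod3},$$

where $I_0,I_1,I_2$ are the coordinate vectors of $\mathbb R^3$. For $l=k-1$ they contribute $-\beta$ and $\beta-\beta_k$. For every $l$ they contribute $O(\mu)$. The resulting vectors have all the required properties. ∎

**The slow phase.** Add one more free variable $u$. Let $\gamma\le2\epsilon^\alpha$ be the value of $\epsilon p_1'$ at index $K$, and define

$$x^k=(\xi^k,y^k,\gamma)\quad(k\le K),\qquad z^k=\big(\phi^k,(y^k-y^{k+1})/t_k,0\big)\quad(k<K).$$

From index $K$ on, we follow the convex quadratic

$$F(x)=\tfrac12(u^2-\gamma^2)-\epsilon p_1'+\gamma.$$

That is, with $\gamma_k$ the value of $\epsilon p_1'$ at index $k$, we take $z^k=\nabla F(x^k)$, $t_k=1+\gamma_k^2/u_k^2$ and $x^{k+1}=x^k-t_kD_k^2z^k$. Only $p_1'$ and $u$ move, and

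$$u_{k+1}=-\gamma_k^2/u_k,\qquad\gamma_{k+1}=\gamma_k+t_k\gamma_k^2.$$

By induction, $\gamma\le|u_k|\le\gamma_k^2/\gamma$. While $\gamma_k\le2\gamma$, we have $t_k\le5$ and $\gamma_{k+1}\le\gamma_k+20\gamma^2$. Hence $\gamma_k\le2\gamma$ and $F(x^k)\ge-\gamma$ for $K\le k\le K'$, where

$$K'=K+\lfloor1/(20\gamma)\rfloor\ge\epsilon^{-\alpha}/40.$$

For every $k<K'$ we now have

$$x^{k+1}=x^k-t_kD_k^2z^k,\qquad(z^{k+1})^T(x^{k+1}-x^k)=0. \tag{16}$$

For $k<K-1$ the second equation is Lemma 4.2. For $k=K-1$ it holds because that step moves neither $p'$ nor $u$. For $k\ge K$ it is the identity $\gamma_k^2+u_ku_{k+1}=0$.

**The function values.** Let $\kappa=\mu^{c_0}$, where $c_0$ is a large absolute constant. Take $\eta_0<1/(2c_0)$, so that $\gamma=o(\kappa\epsilon)$. Let $x^\circ$ be obtained from $x^K$ by adding $\kappa$ to $p_1'$ and setting $u=0$, and put $z^\circ=\nabla F(x^\circ)$.

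Call $K,\dots,K'$ and $\circ$ the *final* indices, and put $f_k=F(x^k)$ for them. For the other indices put

$$f_{K-1}=\kappa\epsilon,\qquad f_{k-1}=f_k+\kappa^2\|z^k-z^{k-1}\|^2\quad(1\le k<K).$$

**Lemma 4.3** *If $c_0$ is large enough, then for all distinct indices $k,l$,*

$$f_l-f_k+(z^k)^T(x^k-x^l)>\frac{\kappa^2}2\|z^k-z^l\|^2. \tag{17}$$

**Proof:** The exponents hidden in $\preceq$ below do not depend on $c_0$. Lemmas 4.1 and 4.2 give

$$(z^k)^T(x^k-x^l)\succeq G(k,l)\qquad(k<K,\ l\le K,\ l\notin\{k-1,k\}). \tag{18}$$

For $k,l<K$, the estimates (14), (15) and the bound on the number of rounds give

$$\|z^k-z^l\|^2\preceq G(k,l),\qquad|f_k-f_l|\preceq\kappa^2G(k,l). \tag{19}$$

They also give $\|z^k\|^2\preceq\epsilon$ and $|f_k|\preceq\kappa\epsilon$, and these two bounds hold for the final indices as well. There are four cases.

(a) *Neither index is final.* If $l\ne k-1$, then (17) follows from (18) and (19). If $l=k-1$, the left side equals $\kappa^2\|z^k-z^l\|^2$ by (16). It is positive, because $x^k-x^l$ is orthogonal to $z^k$ but not to $z^l$.

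(b) *Only $l$ is final.* Since $r_K\ge1$, (18) gives $(z^k)^T(x^k-x^K)\succeq\epsilon$. Replacing $x^K$ by $x^l$ changes this product by at most $2\kappa\epsilon$. The other terms of (17) are $\preceq\kappa\epsilon$ in absolute value.

(c) *Only $k$ is final.* By convexity of $F$, $f_k+(z^k)^T(x^l-x^k)\le F(x^l)\le\gamma$. The left side of (17) is thus at least $\kappa\epsilon-\gamma\ge\kappa\epsilon/2$. The right side is $\preceq\kappa^2\epsilon$.

(d) *Both indices are final.* The left side equals $\frac12(u_k-u_l)^2=\frac12\|z^k-z^l\|^2$. It is positive: the numbers $u_K,u_{K+1},\dots$ are nonzero, alternate in sign and satisfy $|u_{j+2}|>|u_j|$, while $u_\circ=0$. ∎

We use the following theorem of Taylor, Hendrickx and Glineur [10]. *Suppose that finitely many triples $(x^k,z^k,f_k)$ satisfy*

$$f_l\ge f_k+(z^k)^T(x^l-x^k)+\frac1{2L}\|z^k-z^l\|^2\quad\text{for all }k,l.$$

*Then some convex function on the whole space, with $L$-Lipschitz gradient, has value $f_k$ and gradient $z^k$ at each $x^k$.*

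**Theorem 4.4** *Fix $0<\theta\le\nu<1$, $\alpha\in\{3,9/2\}$ and $\eta>0$. There is a dimension $n$, depending only on $\eta$, with the following property. Consider (1) with $Q=\{1,\dots,12\}$, the single equation $x_n=0$, and $x^0=(e,0)$. For every sufficiently large $k$ there is a convex $f$ with $4$-Lipschitz gradient such that (i)–(iv) hold, $\|\nabla f(x^0)\|\le1$, $S$ lies within distance $12$ of $x^0$, and Algorithm 2.1 gives*

$$f(x^k)-f^*\ge k^{-1/\alpha-\eta}.$$

*For $\alpha=3$ this holds for every admissible choice of $\bar\lambda$. For $\alpha=9/2$ it holds for the rule $\bar\lambda=\nu\lambda_{\max}$.*

**Proof:** Take $\epsilon=(40k)^{-1/\alpha}$, so that $K'\ge k$. The inequalities (17) are strict and finite in number. They therefore persist if we subtract from the data the values and gradients of $\frac\chi2\|x\|^2$, for a small $\chi\in(0,1)$. Interpolate with $L=\kappa^{-2}$ and add this quadratic back. The result is a strictly convex function $\tilde f$ with the prescribed values and gradients.

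All the prescribed points lie in the ball $\mathcal B$ of radius $8$ about $x^0$. Put

$$f=\kappa^2\tilde f+\operatorname{dist}(\cdot,\mathcal B)^2.$$

Its gradient is $4$-Lipschitz, and $\|\nabla f(x^0)\|\le1$. If $f(x)\le f(x^0)$, then $\operatorname{dist}(x,\mathcal B)^2\le\|x-x^0\|$, which forces $\|x-x^0\|\le12$.

Translate the free variables so that they start at zero. Append a free variable $x_n$ on which $f$ does not depend, together with the equation $x_n=0$. Then (i)–(iv) hold and $z(x)=\nabla f(x)$.

By (16) and strict convexity, $x^{j+1}$ is the unique minimizer of $f$ on the search ray from $x^j$, for each $j<K'$. We check that it lies in the search interval.

- If $\alpha=3$, then $\|D_j^{-1}(x^{j+1}-x^j)\|\le2\theta/3+O(\mu)<\theta$. The point lies in every admissible interval.
- If $\alpha=9/2$, no constrained variable loses more than a fraction $O(\mu)<\nu$ of its value. The point lies in the interval with $\bar\lambda=\nu\lambda_{\max}$.

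Hence the algorithm generates $x^0,\dots,x^{K'}$. Since $x^\circ$ is feasible and $F(x^\circ)\le-\kappa\epsilon$,

$$f(x^k)-f^*\ge f(x^{K'})-f(x^\circ)\ge\kappa^2(\kappa\epsilon-\gamma)\ge\tfrac12(40k)^{-(1+3c_0\eta_0)/\alpha}.$$

As $c_0$ is absolute, we may choose $\eta_0<\eta/(2c_0)$, and the theorem follows. ∎

For fixed $\eta$, these problems share all the data on which the constant of Theorem 3.5 depends. Neither $1/3$ nor $2/9$ can therefore be replaced in that theorem by a larger number independent of the dimension. We do not determine the best exponents in each fixed dimension.
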